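# Voting in a Neutral or Favorable Stochastic Environment: Sharp Bounds on the Efficiency of Claim Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected capital increment of a society of cohesive groups is compared with the ideal increment, which results from accepting exactly the proposals with a positive total. The proposed totals of the groups are independent and have arbitrary known distributions with finite means; the environment is neutral or favorable. For two groups, the better of the "unanimous acceptance" and "unanimous rejection" rules with optimal claim thresholds is shown to secure $2/3$ of the ideal increment, and $(5+\sqrt5)/10$ of it if the totals are identically distributed. Examples show that no procedure with one simultaneous yes/no vote per group has a better guarantee. For $n$ groups with optimal thresholds and an optimal voting rule, the worst-case share is found to be $(1+o(1))\sqrt{2/\ln n}$.

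## 1. INTRODUCTION

This work belongs to the study of social dynamics determined by voting in a stochastic environment [1, 2]. Chebotarev, Loginov, Tsodikova, Lezina, and Borzenko [2] considered two cohesive groups in a normal environment and found the claim thresholds most beneficial to the society under two voting rules. Later papers dealt with the optimal claims of a group facing egoists [3], the optimal majority threshold for general distributions [4], and expected gains in societies with one or two groups [5].

The present paper asks how much can be gained over the rules and thresholds of [2] by any way of making decisions, when the environment need not be normal.

We recall the model. The society consists of $n$ groups. At each step, the environment proposes capital increments to the participants. Let $X_i$ be the total proposed to group $i$. We assume that $X_1,\dots,X_n$ are independent and integrable. As in [2], $M$ denotes expectation. The environment is *neutral* if $\mu=\sum MX_i$ is zero and *favorable* if $\mu>0$. A group with a *claim threshold* supports a proposal when its increment is above that threshold; infinite thresholds and either treatment of ties are allowed. The *unanimous acceptance rule* requires the support of all groups, whereas under the *unanimous rejection rule*, the support of one group suffices. Thresholds and rules are chosen with knowledge of the distributions.

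No decision method gives the society a greater expected one-step increment than the *ideal increment*
$$W=M(X_1+\dots+X_n)^+ .$$
We determine the share of $W$ that voting guarantees in neutral and favorable environments. It is $2/3$ for two groups (Theorem 1), $(5+\sqrt5)/10$ for two groups with identically distributed totals (Theorem 2), and asymptotically $\sqrt{2/\ln n}$ for $n$ groups when all voting rules are admitted (Theorem 3).

For two groups, the closest results known to us concern bilateral trade: trade at a fixed price is unanimous acceptance with thresholds that sum to zero. McAfee [6] obtained the share $1/2$ under a condition on the medians. Colini-Baldeschi et al. [7] obtained the share $m/2$, where $m$ is the probability that trade is beneficial, and showed that the worst-case share has order $1/\ln(1/m)$ as $m\to0$. Optimal rules for given voting behavior were found by Barberà and Jackson [8], and threshold mechanisms with few actions were studied by Blumrosen and Feldman [9]. In hypothesis testing, one-bit messages are known to cause a logarithmic loss, determined up to constant factors [10, 11], which sequential interaction does not remove [12]. The logarithm in Theorem 3 has the same origin, but the criterion is different and the constant is exact.

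## 2. EXPECTED CAPITAL OF THE SOCIETY

By a *voting procedure* we mean the following. The groups simultaneously vote "yes" or "no." Each vote is an arbitrary function of the group's own increments and, possibly, of its own independent lottery. A rule $h:\{0,1\}^n\to[0,1]$ then specifies the probability of acceptance. Let $V$ be the supremum of the expected increment of the society over all such procedures. For $W>0$, the ratio $V/W$ is called the *efficiency of voting*.

Write $X_i=Q_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$ and the $Q_i$ are nonincreasing. The function
$$L_i(p)=\int_0^pQ_i(u)\,du$$
is concave, and $M(X_i;C)\le L_i(p)$ for every event $C$ of probability $p$. Here $M(X;C)=M(X\mathbf 1_C)$. We begin with a standard reduction (cf. [8, 9]).

**Lemma 1.** *Suppose that group $i$ votes "yes" if and only if $U_i<p_i$. Then the expected increment of the society is*
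$$\sum_i\bigl(L_i(p_i)I_i+L_i(1)J_i\bigr),\tag{1}$$
*where $J_i$ and $J_i+I_i$ are the probabilities of acceptance when the vote of group $i$ is set to "no" and to "yes," respectively. The value $V$ is the supremum of (1) over all $p_i$ and all deterministic monotone rules. It is also the supremum over claim thresholds and such rules.*

**Proof.** For arbitrary votes with probabilities $p_i$ of "yes," independence gives (1) with $M(X_i;\text{yes})$ in place of $L_i(p_i)$. Let $Y_i$ be the conditional mean of $X_i$ given the vote of group $i$. The best rule accepts when $\sum Y_i>0$ and yields $M(\sum Y_i)^+$. After interchanging "yes" and "no" where necessary, this rule is monotone, so that $I_i\ge0$.

The numbers $I_i$ and $J_i$ depend only on the rule and on $p_1,\dots,p_n$. Hence passing to the votes $U_i<p_i$ does not decrease the increment. Such a vote is a threshold vote with a lottery in the case of a tie. The increment is affine in the probability used in each lottery, so the lotteries can be removed one by one. ◇

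For two groups, put $A=L_1$ and $B=L_2$. Let $u$ and $v$ be the probabilities that the groups vote "yes."

**Corollary 1.** *For $n=2$, the unanimous acceptance and unanimous rejection rules yield, respectively,*
$$vA(u)+uB(v)\quad\text{and}\quad(1-v)A(u)+(1-u)B(v)+vA(1)+uB(1),\tag{2}$$
*and $V$ is the greater of the maxima of these expressions over $[0,1]^2$.*

Indeed, the remaining monotone rules are constant or dictatorial, and they coincide with unanimous acceptance at infinite thresholds.

## 3. ANALYSIS OF EFFICIENCY

First consider the main example of [2], namely, two equal groups in a neutral normal environment. The optimal thresholds found there secure the share $2\sqrt\pi f(y_0)F(y_0)\approx0.863$ of $W$. Here $f$ and $F$ are the standard normal density and distribution function, and $y_0\approx0.506$ solves $y=f(y)/F(y)$. How small can this share become for other distributions?

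### 3.1. Two Arbitrary Groups

Let $n=2$ and $\mu\ge0$. Adding a constant to $X_1$ and subtracting it from $X_2$ changes neither $V$ nor $W$. So we assume that $MX_1=MX_2\ge0$. Then $A$ and $B$ are concave and nonnegative. If $V=0$, then $A=B=0$ and $W=0$. Otherwise, choose the unit of capital so that $V=1$. By (2), for all $u,v\in[0,1]$,
$$vA(u)+uB(v)\le1,\tag{3}$$
$$(1-v)A(u)+(1-u)B(v)\le1.\tag{4}$$
In particular, $A\le1$ and $B\le1$.

Consider the set of beneficial proposals
$$S=\{(u,v)\in(0,1)^2:\ Q_1(u)+Q_2(v)>0\}$$
and denote its area by $m$. It is a *lower set*: decreasing the coordinates of a point of $S$ within the square leaves the point in $S$. Let $\varphi(v)$ and $\psi(u)$ be the lengths of the horizontal and vertical sections of $S$. By Fubini's theorem,
$$W=\int_0^1A(\varphi(v))\,dv+\int_0^1B(\psi(u))\,du.\tag{5}$$
We use Jensen's inequality in the following form. If a horizontal strip of height $\ell$ contains a part of $S$ of area $a$, then it contributes at most $\ell A(a/\ell)$ to the first integral. The same holds for vertical strips, $B$, and the second integral.

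**Lemma 2.** *Under the above assumptions, $W\le1/\max(m,1-m)$. If $0<m<1$, then also*
$$W\le H(c,m,\Delta)=\frac{2c(c+\Delta)}{c^2+m+\Delta}+\frac{2d(d+\Delta)}{d^2+1-m+\Delta}\tag{6}$$
*for some $c\in(0,1)$, $d=1-c$, and*
$$0\le\Delta\le\min(m-c^2,\ 1-m-d^2).\tag{7}$$
*If $S$ is symmetric about the diagonal, then one can take $\Delta=0$.*

**Proof.** Taking the whole square as a strip gives $W\le A(m)+B(m)$. The first statement now follows from (3) and (4) at $u=v=m$.

Put $c=\sup\{t:(t,t)\in S\}$. Then $S$ contains $(0,c)^2$ and does not meet $(c,1)^2$, whence $0<c<1$. Let $\alpha$ and $\beta$ be the areas of $S$ in $(0,c)\times(c,1)$ and $(c,1)\times(0,c)$, so that $m=c^2+\alpha+\beta$. Renumbering the groups if necessary, assume that $\Delta=\beta-\alpha\ge0$. For symmetric $S$, we have $\Delta=0$. The inequalities $\alpha\ge0$ and $\beta\le cd$ give (7).

Cutting the square at level $c$ in both directions, we obtain
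$$W\le c\,[A(u_1)+B(v_1)]+d\,[A(u_2)+B(v_2)],$$
where $u_1=c+\beta/c$, $v_1=c+\alpha/c$, $u_2=\alpha/d$, and $v_2=\beta/d$. By (3), (4), and $A\le1$,
$$u_1[A(u_1)+B(v_1)]\le1+u_1-v_1=1+\Delta/c,$$
$$(1-u_2)[A(u_2)+B(v_2)]\le1+v_2-u_2=1+\Delta/d.$$
Therefore,
$$W\le\frac{c(c+\Delta)}{c^2+\beta}+\frac{d(d+\Delta)}{d-\alpha}.$$
This is (6), since $2(c^2+\beta)=c^2+m+\Delta$ and $2(d-\alpha)=d^2+1-m+\Delta$. ◇

Note that (6) and (7) are invariant under the substitution $(c,m)\mapsto(d,1-m)$.

**Theorem 1.** *For two groups with independent integrable totals in a neutral or favorable environment,*
$$V\ge\tfrac23W.$$
*The constant $2/3$ cannot be increased, even for totals that are bounded and symmetric about zero.*

**Proof.** Let $V=1$. By the first statement of Lemma 2, it suffices to consider $1/3<m<2/3$. Then $c^2+m\ge c$ and $d^2+1-m\ge d$, so both terms in (6) are nondecreasing in $\Delta$. Replace $\Delta$ by its upper bound in (7). By the invariance noted above, we may assume that this bound is $m-c^2$, which means that $m\le c$. Substitution yields
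$$W\le1+m+\frac{c^2(1-m-c)}{m}.$$

For $c\ge0$, the function $c^2(1-m-c)$ increases up to $c=2(1-m)/3$ and decreases afterwards. If $m\ge2/5$, then $c\ge m\ge2(1-m)/3$, and so
$$W\le1+m+m(1-2m)=1+2m(1-m)\le\tfrac32.$$
If $1/3<m\le2/5$, then $W\le1+m+4(1-m)^3/(27m)$. This function is convex on $[1/3,2/5]$, and its values at the endpoints, $356/243$ and $37/25$, are less than $3/2$. This proves the inequality.

Now we construct an example. Let $X_1$ equal $1/\varepsilon$ and $-1/\varepsilon$ with probability $\varepsilon$ each, and zero otherwise. Let $X_2=\pm1$ with equal probabilities. Then $W=3/2-\varepsilon$. On the other hand, $A\le1$, $B(v)=\min(v,1-v)$, and $A(1)=B(1)=0$. Hence both expressions in (2) are at most $v+(1-v)=1$. It remains to let $\varepsilon\to0$. ◇

**Remark 1.** The choice between the two rules is essential: either rule alone guarantees exactly $1/2$. Indeed, each of them secures both $\max A$ and $\max B$, while $W\le\max A+\max B$ by (5). Conversely, let each $X_i$ equal $1/\varepsilon-1$ with probability $\varepsilon$ and $-1$ otherwise. Then $W\to2$ as $\varepsilon\to0$, whereas $A(u)=B(u)\le1-u$, and unanimous acceptance yields at most $u+v-2uv\le1$. Changing the signs gives the example for unanimous rejection.

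**Remark 2.** As with fixed prices [7], there is no constant guarantee if $\mu$ is unrestricted. Let $X_1+k$ and $X_2+k$ be standard exponential variables, $k>1$. Then $W=(2k+2)e^{-2k}$, and unanimous acceptance yields at most $\max_se^{-s}(s+2-2k)=e^{1-2k}$. The acceptance region of the other rule is a disjoint union of two product sets, so it yields at most twice as much. Thus $V/W\le e/(k+1)$.

### 3.2. Two Identical Groups

If the increments of all participants are independent and identically distributed, then groups of equal size have identically distributed totals. The example in Theorem 1 is then excluded, and the answer involves the golden ratio. Put $\gamma=(\sqrt5-1)/2$, so that $\gamma^2=1-\gamma$.

**Theorem 2.** *For two groups with independent, identically distributed, integrable totals in a neutral or favorable environment,*
$$V\ge\frac{W}{1+\gamma^2}=\frac{5+\sqrt5}{10}\,W\approx0.7236\,W.$$
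*The constant cannot be increased, even for neutral three-point distributions.*

**Proof.** Let $V=1$. Now $A=B$ and $S$ is symmetric. The estimates of (5) in Lemma 2 and below use only that $S$ is a symmetric lower set and that $A$ is concave, nonnegative, and satisfies (3) and (4). Replacing $A(u)$ by $A(1-u)$ and $S$ by $\{(u,v)\in(0,1)^2:(1-u,1-v)\notin S\}$ preserves these properties and the value of (5), and turns $m$ into $1-m$. So assume that $m\le1/2$. If $m\le1/4$, then $W\le4/3<1+\gamma^2$ by Lemma 2. Two cases remain.

*Case 1: $\gamma^2\le m\le1/2$.* By (7), $m$ lies in the interval
$$\max(\gamma^2,c^2)\le m\le1-\max(\gamma^2,d^2).$$
The function $H(c,m,0)$ is convex in $m$, and the substitution $(c,m)\mapsto(d,1-m)$ interchanges the endpoints. It therefore suffices to estimate $H$ at the left endpoint for every $c$.

If $c\ge\gamma$, then $H(c,c^2,0)=1+d\le1+\gamma^2$. If $c=\gamma-x$ with $0\le x\le\gamma$, then
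$$c^2+\gamma^2=2\gamma^2-2\gamma x+x^2,\qquad d^2+\gamma=2\gamma^2+2\gamma^2x+x^2,$$
and expansion gives
$$\bigl(1+\gamma^2-H(c,\gamma^2,0)\bigr)(c^2+\gamma^2)(d^2+\gamma)=x^2\bigl(2-4\gamma^2+2\gamma x-x^2/\gamma^2\bigr).$$
The last factor is concave in $x$. Its values at $x=0$ and $x=\gamma$ are $2-4\gamma^2>0$ and $1-2\gamma^2>0$. Hence $W\le1+\gamma^2$.

*Case 2: $1/4<m<\gamma^2$.* We prove that $W\le1+m$. The boundary between $S$ and its complement, completed by segments of the sides of the square, is a continuous monotone curve running from $(0,1)$ through $(c,c)$ to $(1,0)$. For each of its points $(x,y)$, the set $S$ contains $(0,x)\times(0,y)$ and does not meet $(x,1)\times(y,1)$.

Take a point $(\kappa,1-\nu)$ on the arc from $(0,1)$ to $(c,c)$. Cut the square into bottom, middle, and top strips of heights $\kappa$, $\eta=1-\kappa-\nu$, and $\nu$. Let $T$, $G$, and $E$ be the respective areas of $S$ in these strips. The nonnegative quantities $\nu-E$ and $\eta-G$ vanish at the beginning and at the end of the arc, respectively. By continuity, the point can be chosen so that
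$$\nu-E=\eta-G=D/2,$$
where $D$ is the area of the complement of $S$ in the two upper strips. Clearly, $0<d^2\le D\le1-m$.

Inequality (4) at $u=E/\nu$ and $v=G/\eta$ gives
$$2\nu A(E/\nu)+2\eta A(G/\eta)\le\frac{4\nu\eta}{D}=\frac{(D+2E)(D+2G)}{D}=1+m-\kappa-T+\frac{4EG}{D}.\tag{8}$$
Here we used $D+E+G=1-\kappa$ and $E+G=m-T$. If $\kappa=0$, then $T=E=0$, and (8) yields $W\le1+m$.

Let $\kappa>0$ and put $\tau=T/\kappa$. Since $\varphi$ is nonincreasing, $m\le\tau\le1$. By (3), $2\kappa A(\tau)\le\kappa/\tau$. Adding this to (8), we obtain
$$W\le1+m-\kappa\Bigl(1+\tau-\frac1\tau\Bigr)+\frac{4EG}{D}.\tag{9}$$

By symmetry, $T$ is also the area of $S$ in the strip $u<\kappa$. Thus $T=\kappa(1-\nu)+E$. Substituting $\nu=D/2+E$ gives
$$(1-\kappa)E=\kappa\bigl(D/2-(1-\tau)\bigr).$$
Consequently, $1-\tau\le D/2\le(1-m)/2$. Moreover, $G\le m-T\le(1-\kappa)m$, so
$$\frac{4EG}{D}\le2m\kappa\Bigl(1-\frac{2(1-\tau)}{D}\Bigr)\le2m\kappa\Bigl(1-\frac{2(1-\tau)}{1-m}\Bigr).$$
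In view of (9), it remains to check that
$$1+\tau-\frac1\tau\ge2m\Bigl(1-\frac{2(1-\tau)}{1-m}\Bigr)\quad\text{for}\quad\frac{1+m}2\le\tau\le1.$$
The left side is concave and the right side is affine in $\tau$. At $\tau=1$, the inequality reads $1\ge2m$. At $\tau=(1+m)/2>5/8>\gamma$, the left side is positive and the right side is zero. This proves the first statement.

For the second statement, let each $X_i$ take the values $1+1/\varepsilon$, $1$, and $-\gamma^{-3}$ with probabilities $\varepsilon$, $\gamma-\varepsilon$, and $\gamma^2$. The mean is $1+\gamma-1/\gamma=0$. The function $A$ does not exceed the piecewise linear function $\hat A$ with values $1$, $1/\gamma$, $0$ at the nodes $0$, $\gamma$, $1$. With $\hat A$ in place of $A$ and $B$, the expressions (2) are symmetric in $u,v$ and affine in each variable between the nodes. Their values at the nodes are as follows.

| $(u,v)$ | $(0,0)$ | $(0,\gamma)$ | $(0,1)$ | $(\gamma,\gamma)$ | $(\gamma,1)$ | $(1,1)$ |
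|---|---|---|---|---|---|---|
| Unanimous acceptance | $0$ | $\gamma$ | $1$ | $2$ | $1/\gamma$ | $0$ |
| Unanimous rejection | $2$ | $2$ | $0$ | $2\gamma$ | $0$ | $0$ |

Hence $V\le2$. The proposals with both totals positive contribute $2\gamma A(\gamma)=2$ to $W$. For small $\varepsilon$, those combining the largest value with the negative one contribute $2\varepsilon\gamma^2(1+1/\varepsilon-\gamma^{-3})$. Thus $W\to2(1+\gamma^2)$ as $\varepsilon\to0$. ◇

**Remark 3.** The last example can be realized by groups of one participant each, or by groups whose members share the total equally. We do not claim that the constant remains exact when each group has a fixed number $g>1$ of members with independent and identically distributed increments.

### 3.3. Many Groups

For large $n$, the two unanimity rules are no longer sufficient. If $X_i=\pm1$ with equal probabilities, they yield at most $\max_{k\in\mathbb N} k2^{-k}=1/2$, whereas $W\sim\sqrt{n/(2\pi)}$. Does a constant guarantee survive when all rules are admitted? It does not, although the decline is slow.

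**Theorem 3.** *Let $e_n$ be the infimum of $V/W$ over all neutral or favorable environments with $n$ independent integrable group totals and $W>0$. Then*
$$e_n=(1+o(1))\sqrt{\frac2{\ln n}}\qquad(n\to\infty).$$
*Moreover, for groups of any common size $g=g(n)$, there are environments with independent, identically distributed, bounded, symmetric individual increments in which no procedure secures more than $(1+o(1))\sqrt{2/\ln n}\,W$. The latter remains true if the groups vote in a fixed order and each group knows the earlier votes.*

We need two lemmas. The first is an instance of Lindeberg's classical replacement method.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be martingale differences with $|Y_i|\le b$ whose conditional variances do not exceed constants $s_i^2\le b^2$. Put $s^2=\sum s_i^2$. Then*
$$M\Bigl(\sum Y_i\Bigr)^+\le\frac{s}{\sqrt{2\pi}}+2(bs^2)^{1/3}.$$
*If the conditional variances equal $s_i^2$, then also $M(\sum Y_i)^+\ge s/\sqrt{2\pi}-2(bs^2)^{1/3}$.*

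**Proof.** Assume that $s>0$. Put $\delta=(bs^2)^{1/3}$ and $\theta(x)=M(x+\delta Z)^+$, where $Z$ is standard normal. Then $0\le\theta(x)-x^+\le\delta$, $\theta''\ge0$, and $|\theta'''|\le\delta^{-2}$.

In $M\theta(\sum Y_i)$, replace $Y_n,Y_{n-1},\dots,Y_1$ successively by independent normal variables with zero means and variances $s_n^2,\dots,s_1^2$. At each replacement, apply Taylor's formula in the variable being replaced. The first-order terms have zero mean. The mean of the second-order term does not decrease, and it is unchanged if the variances are equal. The remainders total at most $\delta^{-2}(bs_i^2+2s_i^3)/6\le\delta^{-2}bs_i^2$. The sum of these bounds is $\delta$, and passing between $\theta(x)$ and $x^+$ costs at most another $\delta$. ◇

If $MX_i=0$, then the conditional mean of $X_i$ given the vote $U_i<p$ has variance $L_i(p)^2/(p(1-p))$. This quantity equals one for all $p\in(0,1)$ when $Q_i$ is the function
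$$q(u)=\frac{d}{du}\sqrt{u(1-u)},\qquad q(u)^2=\frac1{4u(1-u)}-1.\tag{10}$$
Up to scale, $q(U_i)$ has Student's distribution with two degrees of freedom [13].

**Lemma 4.** *Let $Q$ be nonincreasing, $|Q|\le1$, and $L(p)=\int_0^pQ$. Suppose that $0\le L(p)\le\sqrt{wp(1-p)}$ on $[0,1]$, where $0<w\le1/2$. Then*
$$\int_0^1Q^2\le\frac w2\ln\frac1w+4w.$$

**Proof.** Denote the integral by $\sigma^2$. Integrating by parts twice, we have
$$\sigma^2=\int L\,d(-Q)\le\sqrt w\int\sqrt{u(1-u)}\,d(-Q)=\sqrt w\int_0^1Qq.$$
The integral of $|q|$ outside $[w,1-w]$ is at most $2\sqrt w$. By (10), the integral of $q^2$ over $[w,1-w]$ is at most $\frac12\ln\frac1w$. The Cauchy–Schwarz inequality gives
$$\sigma^2\le\sigma\sqrt{\frac w2\ln\frac1w}+2w\le\frac{\sigma^2}2+\frac w4\ln\frac1w+2w,$$
which is the required estimate. ◇

**Proof of Theorem 3.** *The guarantee.* First let $MX_i=0$ for all $i$. If $V=0$, then all $L_i$ vanish and $W=0$, so assume that $V=1$. Put $b=(\ln n)^{-1/4}$, with $n$ so large that $b\le1/2$. All asymptotic estimates below are uniform over the environments.

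We first estimate the large increments. Put
$$p_i=P(X_i>b),\qquad\bar p=\sum p_i,\qquad\Lambda=\sum L_i(p_i)=\sum M(X_i;X_i>b),$$
and $r=1+\sqrt{2\bar p}$. Note that $\Lambda\ge b\bar p$. Let each group vote "yes" when $X_i>b$. Let the probability of acceptance rise linearly from 0 to 1 as the number of "yes" votes goes from $\bar p-r$ to $\bar p+r$, and be constant on either side of this interval.

The number of "yes" votes of the groups other than $i$ has mean in $[\bar p-1,\bar p]$ and variance at most $\bar p$. By Chebyshev's inequality, it lies in $[\bar p-r,\bar p+r-1]$ with probability at least $1/2$. Hence $I_i\ge1/(4r)$, and (1) implies
$$\Lambda\le4r\le4+4\sqrt{2\Lambda/b}.$$
Consequently, $\Lambda\le\max(8,128/b)=128/b$. Changing the signs of all $X_i$ preserves $V$, since $M(\sum Y_i)^+=\frac12M|\sum Y_i|$ in the proof of Lemma 1. So the same bound holds for the lower tails.

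Let $\hat X_i=\max(-b,\min(X_i,b))$, $X_i'=\hat X_i-M\hat X_i$, and $X_i''=X_i-X_i'$. Then
$$M\Bigl(\sum X_i''\Bigr)^+\le\frac12\sum M|X_i''|\le\sum M|X_i-\hat X_i|\le\frac{256}b=o(\sqrt{\ln n}).\tag{11}$$

Now consider the $X_i'$, and let $\tilde L_i$ be the analog of $L_i$ for $X_i'$. Both $X_i'$ and $X_i''$ are nonincreasing functions of $U_i$ with zero mean. Therefore $0\le\tilde L_i\le L_i$. Put
$$w_i=\max_{0<p<1}\frac{\tilde L_i(p)^2}{p(1-p)},\qquad s^2=\sum w_i.$$
The maximum exists because $|X_i'|\le2b$, so that the ratio tends to zero at both endpoints. Also, $w_i\le\operatorname{Var}X_i'\le b^2$.

Take the votes $U_i<p$ at the maximizing values of $p$, together with the monotone rule optimal for the $X_i'$. By (1), this procedure yields at least as much for the $X_i$ as for the $X_i'$. Lemma 3, applied to the conditional means of the $X_i'$, gives
$$1=V\ge\frac s{\sqrt{2\pi}}-2(2bs^2)^{1/3}.$$
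Since $s^{2/3}\le1+s$ and $b\to0$, it follows that $s^2\le2\pi+o(1)$.

Groups with $w_i=0$ have $X_i'=0$ and can be omitted. By Lemma 4 and the concavity of $w\ln(1/w)$,
$$\sum\operatorname{Var}X_i'\le\frac{s^2}2\ln\frac n{s^2}+4s^2\le(\pi+o(1))\ln n.$$
Applying Lemma 3 to the $X_i'$ and adding (11), we obtain
$$W\le(1+o(1))\sqrt{\tfrac12\ln n}\;V.\tag{12}$$

For arbitrary means with $\mu\ge0$, let $V_0$ and $W_0$ refer to the centered totals. Then $V\ge\max(\mu,V_0)$ and $W\le\mu+W_0$. The coefficient in (12) thus increases by at most one, and (12) remains valid.

*The example.* Now put $b=\sqrt n/(\ln n)^2$ and $\lambda=(\ln n)^{-2}$. Let $\xi=\max(-b,\min(q(U),b))$, where $U$ is uniform on $(0,1)$. By (10),
$$\sigma^2=M\xi^2=\ln b+O(1)\sim\tfrac12\ln n.$$
For every event $C$ of probability $p$,
$$|M(\xi;C)|\le\sqrt{p(1-p)}.\tag{13}$$
For $p\le1/2$, this follows from the symmetry of $\xi$ and from $\int_0^p\min(q,b)\le\int_0^pq$. For $p>1/2$, pass to the complement of $C$. By (13), the conditional mean of $\xi$ given any yes/no variable has variance at most one.

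Let each participant be *active* with probability $\lambda/g$, independently of the others. The active participants are offered independent copies of $\xi$, and the others are offered zero. Let $N_i$ be the number of active members of group $i$. Then $\rho=P(N_i=1)$ satisfies $\lambda(1-\lambda)\le\rho\le\lambda$, and $b=o(\sqrt{n\rho})$.

This time, put $X_i'=X_i\mathbf 1_{\{N_i=1\}}$ and $X_i''=X_i-X_i'$. Both variables have zero mean, and
$$M(X_i'')^2\le\sigma^2M\bigl(N_i(N_i-1)\bigr)\le\sigma^2\lambda^2.$$
Hence
$$M\Bigl|\sum X_i''\Bigr|\le\sigma\lambda\sqrt n=o(\sqrt{n\rho}).\tag{14}$$
Since $|X_i'|\le b$ and $\operatorname{Var}X_i'=\rho\sigma^2$, Lemma 3 and (14) give
$$W=(1+o(1))\,\sigma\sqrt{n\rho/(2\pi)}.\tag{15}$$

Consider any procedure in which the groups vote in order, each knowing the earlier votes; simultaneous voting is a special case. Let $Y_i$ be the conditional mean of $X_i'$ given the first $i$ votes. The later votes are functions of these votes and of data independent of the first $i$ groups. Hence $Y_i$ is also the conditional mean of $X_i'$ given all votes. Since $X_i'$ is independent of the earlier votes, the $Y_i$ are martingale differences, and $|Y_i|\le b$.

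Fix the earlier votes. Revealing, in addition to the vote of group $i$, whether $N_i=1$ can only increase the variance of the conditional mean of $X_i'$. If $N_i\ne1$, then $X_i'=0$. If $N_i=1$, then $X_i'$ is distributed as $\xi$, and (13) applies. So the conditional variance of $Y_i$ is at most $\rho$. By Lemma 3 and (14), the expected increment of the society does not exceed
$$M\Bigl(\sum Y_i\Bigr)^++M\Bigl|\sum X_i''\Bigr|\le(1+o(1))\sqrt{n\rho/(2\pi)}.$$
Dividing by (15) gives $(1+o(1))/\sigma=(1+o(1))\sqrt{2/\ln n}$. Together with (12), this proves the theorem. ◇

**Remark 4.** In the example, the variance of the increments is spread evenly over a number of scales proportional to $\ln n$. A claim threshold is informative essentially at one scale. The society loses the rest, whether the groups choose the same scale, choose different ones, or adapt their claims to the earlier votes.

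## 4. CONCLUSION

This paper has examined how far voting with optimal claim thresholds can fall short of ideal decisions when the group totals are independent and integrable and the environment is neutral or favorable.

For two groups, ideal decisions exceed the better of the two unanimity rules by a factor of at most $3/2$. For identically distributed totals, the factor is at most $(5-\sqrt5)/2$. Both factors are exact, and other simultaneous yes/no procedures do not reduce them. The unanimous rejection rule is needed here: without it, the factor is 2 in both cases.

For $n$ groups and arbitrary voting rules, the worst-case factor is asymptotically $\sqrt{(\ln n)/2}$. It is approached in symmetric environments that treat all participants alike, and voting openly in a fixed order does not change this asymptotic value. The exact values of $e_n$ for $n\ge3$ have not been determined here.
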